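# On the Approximability of the Least Gap of a Generalized Linear Complementarity Problem with a Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the complementarity gap $z^T(p+Mz)$ under linear side constraints, where $M$ is a sufficient matrix of class $P_*(\kappa)$. We show that this nonconvex quadratic program can be approximated within the factor $(1+4\kappa)^2$, in time polynomial in $\kappa$ and the length of the data. For each fixed rational $\kappa>0$, we also prove that no polynomial algorithm achieves a smaller constant factor unless NP has randomized quasi-polynomial algorithms. This lower bound holds with a single side constraint.

**Key words.** Complementarity problems, sufficient matrices, handicap, approximation algorithms, global optimization.

## 1. Introduction

The generalized linear complementarity problem (GLCP) of Júdice and Vicente [13] asks for vectors $u,v,z,y\ge 0$ satisfying

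$$u=p+Mz+Ny,\qquad v=q+Rz+Sy,\qquad u^Tz=0,$$

where $M\in\mathbb R^{n\times n}$. Unless stated otherwise, we assume that $N=0$. The GLCP then consists of the linear complementarity problem (LCP)

$$u=p+Mz,\qquad u,z\ge0,\qquad u^Tz=0 \tag{1}$$

and arbitrary linear side constraints. Its associated quadratic program is

$$\begin{array}{ll}\min\limits_{z,y}& f(z)=z^T(p+Mz)\\ \text{subject to}& p+Mz\ge0,\quad q+Rz+Sy\ge0,\quad z,y\ge0.\end{array}\tag{2}$$

If (2) is feasible, its optimal value $f^*$ is attained [8]. We call it the *least gap*. The GLCP is solvable exactly when $f^*=0$. Otherwise $f^*$ measures how much complementarity has to be given up in order to meet the side constraints.

It is noted in [13] that (2) is a convex program when $M$ is positive semi-definite. It is also shown there that, for row sufficient $M$, the row sufficiency condition under which Karush–Kuhn–Tucker (KKT) points solve the GLCP holds only if $R=0$. This suggests the following question. *How well can (2) be solved when $M$ is sufficient and $R\ne0$?*

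The closest earlier work concerns points with zero gap. Conditions under which stationary points are solutions are given in [5], [7], [10], [13] and [24], and recent methods for general systems appear in [1]. The sufficient matrices are those that belong to one of the classes $P_*(\kappa)$, $\kappa\ge0$ [21]. For such matrices the LCP can be solved in time polynomial in $\kappa$ and the length of the data [14]; see [6] and [15] for recent improvements. Its solution set is a polyhedron [5], so deciding whether $f^*=0$ is a convex feasibility problem. These results give no bound on a positive least gap. General quadratic programs are hard to approximate [4], and we know of no earlier approximation result for (2) with $\kappa>0$.

A *$\gamma$-approximation algorithm* returns, whenever (2) is feasible, a feasible point with $f(z)\le\gamma f^*$. We give such an algorithm for $M\in P_*(\kappa)$ with

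$$\gamma=(1+4\kappa)^2 .$$

It is polynomial for fixed $\kappa$. We then prove that this constant is optimal for every rational $\kappa>0$, unless NP has randomized quasi-polynomial algorithms. The square may be unexpected, since $f$ is always within the factor $1+4\kappa$ of a convex function on the feasible set.

Section 2 introduces a shifted program whose KKT points attain the factor $(1+4\kappa)^2$. Section 3 gives the algorithm. The lower bounds are established in Section 4, with the help of a lemma proved in Section 5. Section 6 contains some final remarks.

## 2. Sufficient Matrices and a Shifted Program

We write $t^+=\max\{t,0\}$ and, throughout the paper,

$$\rho=1+4\kappa .$$

DEFINITION 1 [14]. A matrix $M$ belongs to $P_*(\kappa)$ if

$$z^TMz+4\kappa\sum_{k=1}^n\big(z_k(Mz)_k\big)^+\ge0\qquad\text{for all } z\in\mathbb R^n .$$

The least such $\kappa\ge0$ is the *handicap* of $M$.

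Let $K=\{z\ge0: p+Mz\ge0\}$ and

$$c(z,\tilde z)=z^T(p+M\tilde z)+\tilde z^T(p+Mz).$$

This function is symmetric and affine in each argument. Moreover,

$$c(z,z)=2f(z),\qquad \nabla f(z)^T(\tilde z-z)=c(z,\tilde z)-2f(z).\tag{3}$$

The next estimate is familiar from the analysis of interior point methods [14].

PROPOSITION 1. *If $M\in P_*(\kappa)$ and $z,\tilde z\in K$, then $c(z,\tilde z)\le\rho\,(f(z)+f(\tilde z))$.*

*Proof.* Let $u=p+Mz$ and $\tilde u=p+M\tilde z$. By nonnegativity, $(z_k-\tilde z_k)(u_k-\tilde u_k)\le z_ku_k+\tilde z_k\tilde u_k$. Definition 1, applied to $z-\tilde z$, therefore gives

$$0\le f(z)+f(\tilde z)-c(z,\tilde z)+4\kappa\,(f(z)+f(\tilde z)).\qquad\square$$

For a convex combination of points of $K$ it follows that

$$f\Big(\sum_j\lambda_jz^j\Big)=\frac12\sum_{j,k}\lambda_j\lambda_k\,c(z^j,z^k)\le\rho\sum_j\lambda_jf(z^j).$$

Thus $f$ is at most $\rho$ times its convex envelope on $K$.

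Nevertheless, the KKT points of (2) carry no approximation guarantee. Consider

$$M=\begin{bmatrix}1&0\\4&1\end{bmatrix}\in P_*(3/4),\qquad p=\begin{bmatrix}0\\-2\end{bmatrix},$$

with the side constraint $2z_1+z_2=2$. The feasible points are $z=(t,2-2t)$ for $0\le t\le1$, and $f=4t-3t^2$. Here $f^*=0$, but $t=1$ is a strict local minimizer with gap $1$.

This defect can be removed by changing the linear term of the objective. If (2) is feasible, then $K\neq\emptyset$ and the LCP (1) has a solution $(z^0,u^0)$ [5]. This solution need not satisfy the side constraints. Define

$$F(z)=(z+4\kappa z^0)^T(p+Mz+4\kappa u^0)=f(z)+4\kappa\,c(z,z^0).$$

The *shifted program* minimizes $F$ over the feasible set of (2). Since $F\ge0$ on that set, the program has a minimizer, and hence a KKT point.

THEOREM 1. *Let $M\in P_*(\kappa)$ and let $z^0$ solve (1). Then*

$$f(z)+\nabla F(z)^T(\tilde z-z)\le\rho^2f(\tilde z)\qquad\text{for all }z,\tilde z\in K.\tag{4}$$

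*Consequently, every KKT point $(\bar z,\bar y)$ of the shifted program satisfies $f(\bar z)\le\rho^2f^*$. In particular, it solves the GLCP whenever the GLCP is solvable.*

*Proof.* The point $\hat z=(z+4\kappa z^0)/\rho$ is a convex combination of points of $K$. Since $f(z^0)=0$, we have

$$\rho\,c(\hat z,\tilde z)=c(z,\tilde z)+4\kappa\,c(\tilde z,z^0),\qquad \rho^2f(\hat z)=f(z)+4\kappa\,c(z,z^0).$$

Apply Proposition 1 to $\hat z$ and $\tilde z$ and multiply by $\rho$. This gives

$$c(z,\tilde z)-f(z)+4\kappa\big(c(\tilde z,z^0)-c(z,z^0)\big)\le\rho^2f(\tilde z).$$

By (3), this is (4). At a KKT point, $\nabla F(\bar z)^T(\tilde z-\bar z)\ge0$ for every feasible $(\tilde z,\tilde y)$. Taking a minimizer of (2) for $(\tilde z,\tilde y)$ completes the proof. □

In the example, $z^0=(0,2)$ and $F=16t-3t^2$. The only KKT point of the shifted program is $t=0$.

## 3. A Polynomial Approximation Algorithm

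There is no need to compute a KKT point, because (4) supplies cutting planes. We use two known facts.

(A) A rational quadratic program that attains its minimum has a minimizer whose encoding length is bounded by a fixed polynomial in the length of the data [23].

(B) Given the dimension, a bound on the facet complexity of a polyhedron and a strong separation oracle for it, the ellipsoid method decides in oracle-polynomial time whether the polyhedron is empty [11, Theorem 6.4.1].

We run the ellipsoid method on an empty set and keep the information produced by the oracle. A similar device is used in [18].

THEOREM 2. *There is an algorithm that, given rational data for (2) and a rational $\kappa$ with $M\in P_*(\kappa)$, either shows that (2) is infeasible or finds a feasible point with*

$$f(z)\le(1+4\kappa)^2f^*.$$

*Its running time is polynomial in $\kappa$ and the length $L$ of the input. Apart from the solution of the single LCP (1), it is polynomial in $L$.*

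*Proof.* Feasibility is tested by linear programming. If (2) is feasible, we solve (1) in time polynomial in $\kappa$ and $L$ ([14], or [6, Theorem 1.5]). Fixing the zero components of the solution and solving a linear program gives a solution $z^0$ of length polynomial in $L$.

Let $(z^*,y^*)$ be a minimizer as in (A). Choose a bound, polynomial in $L$, on the facet complexity of both $\{(z^*,y^*)\}$ and the empty set. Run the method (B) with this bound, and answer each query $(z,y)$ as follows.

(i) If $(z,y)$ violates a constraint of (2), return the outer normal of that constraint.

(ii) If $(z,y)$ is feasible and $\nabla F(z)=0$, stop and output it. By (4), $f(z)\le\rho^2f^*$.

(iii) Otherwise, record $(z,y)$ and return the vector $(\nabla F(z),0)$.

Suppose that (ii) never occurs. All the answers are valid for the empty polyhedron, so the method stops in polynomial time and declares the polyhedron empty.

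Assume that no recorded point has $f(z)\le\rho^2f^*$. Then (4) gives $\nabla F(z)^T(z^*-z)<0$ at each recorded point. All the answers are therefore also valid for the nonempty polyhedron $\{(z^*,y^*)\}$, which contradicts the correctness of the method. Hence some point has been recorded, and the one with the smallest gap has the required property. □

By [6, Theorem 1.5], the number $\kappa$ in the running time can be replaced by the infimum of the handicaps of the positive row scalings of $M$.

## 4. Complexity of Approximating the Least Gap

We first explain why the hypotheses of Theorem 2 are needed. If $N\neq0$ is allowed, deciding whether the least gap is zero is NP-hard even for $\kappa=0$ [13, Theorem 5].

The same is true if $N=0$ and $M$ is only row sufficient. To see this, take

$$M=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad p=\begin{bmatrix}0\\-1\end{bmatrix},$$

with the side constraint $z_1+2z_2=2$. This matrix is row sufficient, and the gap is $z_2(1-z_2)$ with $0\le z_2\le1$. A direct sum of such problems, with one more equation, encodes the subset sum problem. In neither case is a finite approximation factor possible in polynomial time unless $\mathrm P=\mathrm{NP}$.

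Our first lower bound for $P_*(\kappa)$ matrices uses the passage from two-prover games to quadratic programs of [4].

THEOREM 3. *Let $\kappa>0$ be rational and let $1\le\gamma<1+4\kappa$. Approximating (2) within $\gamma$ is NP-hard for block diagonal matrices $M\in P_*(\kappa)$ with blocks of order two.*

*Proof.* For every $\varepsilon>0$ there are finite sets $A$ and $B$ for which the following problem is NP-hard ([2], [19]). We are given a bipartite graph on $J\cup I$ and a map $\pi_{ji}:A\to B$ for each edge. Labels $a_j\in A$ and $b_i\in B$ satisfy an edge if $\pi_{ji}(a_j)=b_i$. We must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\varepsilon$ can be.

Let $\lambda_i>0$ be the fraction of the edges that meet $i\in I$. The vector $z$ consists of variables $\xi_{ib}$ and $w_{ib}$, whose complementary variables are $\lambda_i\xi_{ib}/\rho$ and $\lambda_i(1-2\xi_{ib}+w_{ib})$. The blocks of $M$ are then positive multiples of

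$$\begin{bmatrix}1/\rho&0\\-2&1\end{bmatrix}.$$

Since $s^2/\rho+t(t-2s)+4\kappa s^2/\rho=(s-t)^2$, we have $M\in P_*(\kappa)$.

The side constraints state that each $(y_{ja})_{a\in A}$ is a probability vector, that $\xi=w$, and that $w_{ib}$ is the average of $\sum_{a:\pi_{ji}(a)=b}y_{ja}$ over the neighbours $j$ of $i$. Every choice of the probability vectors gives a feasible point, with

$$f=1-\Big(1-\frac1\rho\Big)\sum_{i,b}\lambda_iw_{ib}^2 .$$

The sum is the expected fraction of satisfied edges when labels are drawn independently according to $y$ and $w$. In the first case a satisfying labeling gives $f=1/\rho$. In the second case $f^*\ge1-\varepsilon$. It suffices to take $\varepsilon<1-\gamma/\rho$. □

The optimal lower bound requires the hard instance to be built into $M$ itself. *Quasi-polynomial* time means time $2^{(\log\nu)^{O(1)}}$ on inputs of length $\nu$. We write RQP for the class of problems decidable in such time by randomized algorithms with one-sided error.

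THEOREM 4. *Let $\kappa>0$ be rational and let $1\le\gamma<(1+4\kappa)^2$. Unless $\mathrm{NP}\subseteq\mathrm{RQP}$, the program (2) with $M\in P_*(\kappa)$ has no $\gamma$-approximation algorithm running in polynomial, or even quasi-polynomial, time. This remains true when $p=0$, there are no variables $y$, and the only side constraint is $r^Tz\ge1$ with $r\ge0$.*

The proof uses two lemmas. Given finite sets $I$, $J$, $B$ and $A_j$ for $j\in J$, we consider vectors

$$w=(w_{ib})_{i\in I,\,b\in B},\qquad x=(x_{ja})_{j\in J,\,a\in A_j},$$

with blocks $w_i$ and $x_j$. Let $\mathbb E_i$ and $\mathbb E_j$ denote averages over $I$ and $J$. Inner products and Euclidean norms are summed within each block and averaged over the blocks. For instance, $\|w\|^2=\mathbb E_i\sum_bw_{ib}^2$. We also put

$$\|x\|_*^2=\mathbb E_j\Big(\sum_a|x_{ja}|\Big)^2,\qquad H=1+\ln\big(1+\max_j|A_j|\big).$$

A *labeling* is a 0–1 vector with exactly one nonzero entry in each block.

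LEMMA 1. *Fix $\varepsilon>0$. From a 3-CNF formula one can construct, in deterministic quasi-polynomial time, sets as above and a rational linear map $D$ from vectors $x$ to vectors $w$, with the following properties.*

(i) *If the formula is unsatisfiable, then $\|Dx\|^2\le(\varepsilon/H)\|x\|_*^2$ for all $x$.*

(ii) *If it has exactly one satisfying assignment, then there are labelings $x^*$ and $w^*=Dx^*$ such that*

$$\|(Dx)'\|^2\le(\varepsilon/H)\|x\|_*^2\qquad\text{for all }x.\tag{5}$$

*Here a prime means that the entries in the support of $w^*$ are replaced by zeros.*

We prove this lemma in Section 5.

The second lemma concerns the form $(\sum_ax_a)^2-\sum_ax_a^2$, which is the Motzkin–Straus form of a complete graph [17]. We need to split it into products of complementary variables. Let $A$ be a finite ordered set, let $x,\ell\in\mathbb R^A$, and let $g_{ab}=g_{ba}$ be real numbers for $a\ne b$. Denote by $\mathcal G(x,g,\ell)$ the list of pairs

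$$\Big(x_a,\ \ell_a-2\sum_{b\ne a}g_{ab}\Big)\quad(a\in A),\qquad\big(x_a+g_{ab},\ 2(x_b+g_{ab})\big)\quad(a<b).$$

The *product* of a pair is the product of its two entries.

LEMMA 2. (i) *For $A'\subseteq A$, the products of the pairs all of whose indices lie in $A'$ add up to*

$$\Big(\sum_{a\in A'}x_a\Big)^2+\sum_{a\in A'}x_a(\ell_a-x_a)+2\sum_{\substack{a,b\in A'\\ a<b}}g_{ab}^2-2\sum_{a\in A',\,b\notin A'}x_ag_{ab}.$$

(ii) *Let $\Delta$ be the sum of the absolute values of all the products. If $H\ge1+\ln(1+|A|)$, then*

$$\Big(\sum_a|x_a|\Big)^2\le16H\Big[\Big(\sum_ax_a\Big)^2+2\sum_{a<b}g_{ab}^2+\Delta\Big].$$

*Proof.* Part (i) follows by expanding the products.

For (ii), let $m_{ab}=\min\{|x_a|,|x_b|\}$. Either $|g_{ab}|\ge m_{ab}/2$, or both $|x_a+g_{ab}|$ and $|x_b+g_{ab}|$ are at least $m_{ab}/2$. Hence

$$\sum_{a<b}m_{ab}^2\le4\sum_{a<b}g_{ab}^2+2\Delta.$$

Order the entries so that $|x_{(1)}|\ge|x_{(2)}|\ge\cdots$, and put $T=\sum_{t\ge2}|x_{(t)}|$. The Cauchy–Schwarz inequality gives

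$$T^2\le\Big(\sum_{t=2}^{|A|}\frac1{t-1}\Big)\sum_{t\ge2}(t-1)x_{(t)}^2\le H\sum_{a<b}m_{ab}^2 .$$

Finally, $\sum_a|x_a|\le|\sum_ax_a|+2T$, so $(\sum_a|x_a|)^2\le2(\sum_ax_a)^2+8T^2$. These three estimates prove (ii). □

*Proof of Theorem 4.* Choose a rational $\omega$ with $0<\omega<\min\{1,2\kappa\}$, so small that $\rho_1=\rho-2\omega$ satisfies

$$\gamma\,(\rho_1^{-2}+\omega)<\frac1{1+\omega}.\tag{6}$$

This is possible because $\gamma<\rho^2$. Define the constants

$$\delta=\frac2{\rho_1},\qquad\Lambda=\frac{4\rho}{\omega},\qquad C=2+4\kappa\Lambda,\qquad\varepsilon_1=\frac{\omega}{C(1+\rho)} .$$

Then $\Lambda\ge4$, $C\varepsilon_1<1$ and $4\varepsilon_1\le\omega$. Given a formula, apply Lemma 1 with $\varepsilon=\omega\varepsilon_1/16$.

*Step 1. Construction of the program.* Let $D^*=(|J|/|I|)D^T$ be the adjoint of $D$ for the averaged inner products. The variables are $x$, $w$, a vector $\xi$ indexed like $w$, and vectors $g$ and $h$. The blocks $g_j$ and $h_i$ are indexed by the unordered pairs in $A_j$ and $B$ respectively. Put

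$$\ell^w=\delta w-2\xi+\Lambda(w-Dx),\qquad \ell^x=x-\frac\Lambda\omega D^*(w-Dx).$$

The complementary pairs $(z_k,u_k)$ are the following:

- the pairs $(\xi_{ib},\ \xi_{ib}/|I|)$, for $i\in I$ and $b\in B$;
- the pairs of $\mathcal G(w_i,h_i,\ell^w_i)$, for $i\in I$, with their second entries multiplied by $1/|I|$;
- the pairs of $\mathcal G(x_j,g_j,\ell^x_j)$, for $j\in J$, with their second entries multiplied by $\omega/|J|$.

The vector $z$ of first entries is an invertible linear function of $(\xi,w,h,x,g)$, and the second entries are linear in the same variables. Hence $u=Mz$ for a rational square matrix $M$, computable in quasi-polynomial time. We take $p=0$ and the single side constraint

$$\mathbb E_i\sum_bw_{ib}\ge1.\tag{7}$$

For an arbitrary real vector $z$, write

$$f=z^Tu,\qquad \Pi=\sum_k(z_ku_k)^+,\qquad\Gamma=\mathbb E_j\Big(\sum_ax_{ja}\Big)^2+2\|g\|^2 .$$

Lemma 2(i), applied to the full index sets, gives

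$$f=\|\xi\|^2-2\langle\xi,w\rangle+\mathbb E_i\Big(\sum_bw_{ib}\Big)^2-(1-\delta)\|w\|^2+\Lambda\|w-Dx\|^2+2\|h\|^2+\omega\Gamma.\tag{8}$$

Since $\sum_k|z_ku_k|=2\Pi-f$, Lemma 2(ii) gives $\omega\|x\|_*^2\le16H(\omega\Gamma+2\Pi-f)$. That is,

$$(\varepsilon/H)\|x\|_*^2\le\varepsilon_1(\omega\Gamma+2\Pi-f).\tag{9}$$

*Step 2. If the formula has exactly one satisfying assignment, then $f^*\le\rho_1^{-2}+\omega$.* Take $x=x^*$, $w=w^*$, $\xi=w^*/\rho_1$, $g=0$ and $h=0$. Then $\ell^w=0$ and $\ell^x=x^*$. All the pairs are nonnegative and (7) holds. The products in the three groups add up to $\rho_1^{-2}$, $0$ and $\omega$ respectively.

*Step 3. If the formula is unsatisfiable, then $f\ge1/(1+\omega)$ at every feasible point.* We have

$$\|\xi\|^2-2\langle\xi,w\rangle\ge-\|w\|^2,\qquad\Lambda\|w-Dx\|^2\ge2\|w\|^2-4\|Dx\|^2 .$$

Together with (7) and (8), these give $f\ge1+\omega\Gamma-4\|Dx\|^2$. At a feasible point $\Pi=f$. Lemma 1(i) and (9) then give $4\|Dx\|^2\le\omega(\omega\Gamma+f)$. Hence $(1+\omega)f\ge1$.

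*Step 4. If the formula has at most one satisfying assignment, then $M\in P_*(\kappa)$.* If the formula is unsatisfiable, let $w^*$ be any labeling. Then (5) holds in both cases. Let $b(i)$ be the label selected by $w^*$ in block $i$. For an arbitrary real $z$, put

$$\alpha_i=w_{i,b(i)},\qquad s_i=\sum_{b\ne b(i)}w_{ib},\qquad e=(Dx)'.$$

For $b\ne b(i)$, let $h^0_{ib}$ be the entry of $h_i$ indexed by $\{b,b(i)\}$, and put $h^0_{i,b(i)}=0$. Then $\|h^0\|\le\|h\|$.

The number $\Pi$ is at least the sum of any subset of the products. Take the whole first group, together with those pairs of the second group whose indices avoid the labels $b(i)$. Lemma 2(i), with some nonnegative terms dropped, gives

$$\Pi\ge\|\xi\|^2+\mathbb E_is_i^2+(\Lambda-1)\|w'\|^2-2\langle w',\xi\rangle-2\langle w',h^0\rangle-\Lambda\langle w',e\rangle .$$

Apply the inequality $2\langle w',\zeta\rangle\le(\Lambda/4)\|w'\|^2+(4/\Lambda)\|\zeta\|^2$ with $\zeta=\xi$, $h^0$ and $\Lambda e/2$. Since $\Lambda\ge4$ and $4/\Lambda=\omega/\rho$, we obtain

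$$\Pi\ge\mathbb E_is_i^2+\Big(1-\frac\omega\rho\Big)\|\xi\|^2-\frac\omega\rho\|h\|^2-\Lambda\|e\|^2.\tag{10}$$

Next we bound $f$. We have $\|w\|^2=\mathbb E_i\alpha_i^2+\|w'\|^2$ and

$$\Lambda\|w-Dx\|^2\ge2\|w'-e\|^2\ge\|w'\|^2-2\|e\|^2.$$

Thus (8) implies

$$f\ge\mathbb E_i(s_i^2+2\alpha_is_i)+\|\xi\|^2-2\langle\xi,w\rangle+\delta\|w\|^2+2\|h\|^2+\omega\Gamma-2\|e\|^2.\tag{11}$$

Add $4\kappa-\omega$ times (10) to (11). The resulting coefficients of $\mathbb E_is_i^2$ and $\|\xi\|^2$ are at least $\rho_1$. That of $\|h\|^2$ is nonnegative, and that of $\|e\|^2$ is at least $-C$. Completing squares gives

$$\mathbb E_i(\rho_1s_i^2+2\alpha_is_i)\ge-\frac{\|w\|^2}{\rho_1},\qquad\rho_1\|\xi\|^2-2\langle\xi,w\rangle\ge-\frac{\|w\|^2}{\rho_1}.$$

These two terms are cancelled by $\delta\|w\|^2$. Therefore the quantity $\Theta=f+4\kappa\Pi$ satisfies

$$\Theta\ge\omega\Pi+\omega\Gamma-C\|e\|^2 .$$

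By (5), (9) and the identity $2\Pi-f=(1+\rho)\Pi-\Theta$,

$$C\|e\|^2\le C\varepsilon_1\,\omega\Gamma+\omega\Pi-C\varepsilon_1\Theta .$$

Hence $(1-C\varepsilon_1)\Theta\ge(1-C\varepsilon_1)\,\omega\Gamma\ge0$. So $\Theta\ge0$, which is the inequality of Definition 1.

*Step 5. Conclusion.* Valiant and Vazirani [22] give a randomized polynomial transformation of formulas of length $\nu$ into formulas that may be taken in 3-CNF. An unsatisfiable formula remains unsatisfiable. A satisfiable one becomes uniquely satisfiable with probability $\Omega(1/\nu)$.

Apply this transformation and build the program of Step 1. Run the supposed $\gamma$-approximation algorithm up to its time bound, and accept if it returns a feasible point with gap less than $1/(1+\omega)$. By Step 3 we never accept an unsatisfiable formula. By Steps 2 and 4 and (6), we accept whenever the transformed formula is uniquely satisfiable. Repeating $O(\nu)$ times shows that $\mathrm{NP}\subseteq\mathrm{RQP}$. □

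In these instances $z^0=0$ solves the LCP, so $F=f$. Thus every KKT point of (2) already attains the factor $\rho^2$, by Theorem 1. What is hard is to improve on this guarantee.

## 5. Construction of the Linear Map

We now prove Lemma 1. The ingredients are standard in the theory of probabilistically checkable proofs. They are the degree reduction operators of [20], the grouping of queries along curves and manifolds ([2], [16]), and the use of a canonical proof [9]. We also need the following low-degree test, which strengthens that of [3].

PROPOSITION 2 [12, Theorem 1.5]. *There is an absolute constant $\theta\in(0,1]$ with the following property. Let $\mathbb F$ be a field with $Q$ elements, let $(d/Q)^\theta<\sigma<1$, and let $G:\mathbb F^m\to\mathbb F$. Assign to each line a univariate polynomial of degree at most $d$. Suppose that, at a random point of a random line, this polynomial agrees with $G$ with probability $\pi>\sigma$. Then some polynomial of total degree at most $d$ agrees with $G$ on at least a fraction $\pi-\sigma$ of $\mathbb F^m$.*

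We use the Schwartz–Zippel bound throughout: a nonzero polynomial of degree $t$ vanishes on at most a fraction $t/Q$ of the points.

*Proof of Lemma 1.* Let the formula have length $\nu$. Index its variables by $\{0,1\}^k$, with $1\le k=O(\log\nu)$, adding variables that are forced to be false if necessary. For each variable, add a clause containing both the variable and its negation. Literals may be repeated, so that each clause has three.

Put $\mu=3k+3$ and $d=4\mu$. We encode a clause as a point $(\beta^1,\beta^2,\beta^3,s)\in\{0,1\}^\mu$, meaning that the variable $\beta^t$ has the value $s_t$ for some $t\in\{1,2,3\}$. Let $\mathbb F$ be a field of prime order $Q>d^2$, to be chosen at the end. Let $\Phi$ be the multilinear polynomial over $\mathbb F$ that equals the indicator of the set of clauses on $\{0,1\}^\mu$.

*Step 1. An algebraic test.* Put $I=\mathbb F^{\mu+1}$ and $B=\mathbb F$. For $P:I\to\mathbb F$, write $P_t(\beta)=P(\beta,t)$ and $X=P_{\mu+1}$. For a function $G$ on $\mathbb F^\mu$, define

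$$(T_tG)(\beta)=(1-\beta_t)\,G(\beta)|_{\beta_t=0}+\beta_t\,G(\beta)|_{\beta_t=1}.$$

The operator $T_t$ preserves the values on $\{0,1\}^\mu$ and does not raise the degree of a polynomial. Moreover, $T_\mu\cdots T_1G$ is multilinear.

Let $\lambda_0,\dots,\lambda_{\mu+1}$ be the Lagrange basis polynomials for the nodes $0,\dots,\mu+1$. We say that $P$ *passes the test* at $(\beta,\iota)\in I$, where $\beta=(\beta^1,\beta^2,\beta^3,s)$, if

$$\begin{aligned}
&P(\beta,\iota)=\sum_{t=0}^{\mu+1}\lambda_t(\iota)P_t(\beta),\\
&X(\beta)=X(\beta^1,0),\qquad X(\beta)=(T_tX)(\beta)\quad(1\le t\le\mu),\\
&P_0(\beta)=\Phi(\beta)\prod_{t=1}^3\big(X(\beta^t,0)-s_t\big),\\
&P_t(\beta)=(T_tP_{t-1})(\beta)\quad(1\le t\le\mu),\qquad P_\mu(\beta)=0 .
\end{aligned}\tag{12}$$

Here $(\beta^t,0)$ denotes $\beta^t$ followed by $\mu-k$ zeros. The test reads $P$ at a list of $5\mu+6\le2d$ points, each of which is an affine function of $(\beta,\iota)$.

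Suppose that $P$ passes everywhere. Then $X$ is a multilinear function of the first $k$ coordinates, and $P_0$ vanishes on $\{0,1\}^\mu$. Hence $X$ takes values in $\{0,1\}$ on $\{0,1\}^k$, by the added clauses, and these values satisfy the formula. They also determine $P$.

Conversely, a satisfying assignment defines through (12) a polynomial that passes everywhere. Its degree is at most $(\mu+3k)+(\mu+1)\le d$.

Thus no function passes everywhere in case (i), and exactly one function $P^*$ does in case (ii). Call a polynomial of degree at most $d$ *bad* if it does not pass everywhere. For such a polynomial the equations (12) have degree at most $4d$, so it passes on at most a fraction $4d/Q$ of $I$.

*Step 2. Definition of $D$.* Put $J=I^3$. For $j=(i_0,i_1,i_2)$, let $\chi:\mathbb F\to I$ be the interpolating curve, of degree less than $2d$, for which $\chi(1),\dots,\chi(5\mu+6)$ are the points read by the test at $i_0$. Define

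$$\varphi_j(\tau)=\chi(\tau_0)+\tau_1i_1+\tau_2i_2,\qquad\tau=(\tau_0,\tau_1,\tau_2).$$

Let $A_j$ consist of the polynomials $a(\tau)$ with the following two properties:

- the total degree is at most $2d^2$ and the degree in $\tau_2$ is at most $d$;
- the values $a(1,0,0),\dots,a(5\mu+6,0,0)$, substituted for the values read from $P$, satisfy (12) at $i_0$.

For a polynomial $P$ of degree at most $d$, we have $P\circ\varphi_j\in A_j$ exactly when $P$ passes at $i_0$.

From now on $j$ is uniform in $J$, and $\tau$ is independent of $j$ and uniform subject to $\tau_1\ne0$. For each fixed $\tau$, the point $\varphi_j(\tau)$ is uniform in $I$. Define

$$(Dx)_{ib}=\mathbb E\Big[\sum_{a\in A_j:\,a(\tau)=b}x_{ja}\ \Big|\ \varphi_j(\tau)=i\Big].$$

In case (ii), let $x^*$ select $P^*\circ\varphi_j$ in block $j$, and let $w^*$ select $P^*(i)$ in block $i$. Then $Dx^*=w^*$.

To treat the two cases together, call every value $b$ *wrong* at $i$ in case (i), and every value $b\ne P^*(i)$ wrong at $i$ in case (ii). We have to bound $\mathbb E_i\sum_{b\text{ wrong}}(Dx)_{ib}^2$.

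*Step 3. Wrong values are seldom matched.* Put $\sigma=Q^{-\theta/2}$, which exceeds $(d/Q)^\theta$. Let $G:I\to\mathbb F$ be wrong at every point. Choose $a_j\in A_j$ whenever $A_j\ne\emptyset$, and regard events involving $a_j$ as false otherwise. We claim that

$$\Pr\big[a_j(\tau)=G(\varphi_j(\tau))\big]\le\eta,\qquad\text{where }\ \eta=2\sigma+\frac{3d^2}{\sigma(Q-1)}.\tag{13}$$

As long as some polynomial of degree at most $d$ agrees with $G$ on more than $\sigma|I|$ unmarked points, mark those points. At most $1/\sigma$ polynomials are used. All of them are bad, since $G$ is wrong everywhere.

Let $\tilde G$ equal $G$ at the unmarked points and $\iota^{d+1}$ at the marked points $(\beta,\iota)$. Every polynomial of degree at most $d$ agrees with $\tilde G$ on at most a fraction $\sigma+(d+1)/Q$ of $I$.

Fix $i_0$, $\tau_0$ and $\tau_1$. Conditional on $i_2\ne0$, the map $\tau_2\mapsto\varphi_j(\tau)$ describes a uniformly random line, on which $a_j$ has degree at most $d$. Apply Proposition 2 to $\tilde G$, with the best fitting polynomial on each line. As $\Pr[i_2=0]\le1/Q$, we get

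$$\Pr\big[a_j(\tau)=\tilde G(\varphi_j(\tau))\big]\le2\sigma+\frac{d+2}Q .$$

This accounts for the unmarked points.

At a marked point, the event in (13) implies $a_j(\tau)=P(\varphi_j(\tau))$ for one of the bad polynomials $P$ used above. For each such $P$, the identity $a_j=P\circ\varphi_j$ requires $P$ to pass at $i_0$, and so has probability at most $4d/Q$. If the two polynomials differ, they agree at $\tau$ with probability at most $2d^2/(Q-1)$. Summing these bounds and using $5d+2\le d^2$ proves (13).

*Step 4. The norm estimate.* The entries of $D$ are nonnegative, so we may assume that $x\ge0$ and $\|x\|_*=1$. Put

$$m_j=\sum_ax_{ja},\qquad Y_i=\sum_b(Dx)_{ib}=\mathbb E[m_j\mid\varphi_j(\tau)=i].$$

Then $\mathbb E_iY_i^2\le\mathbb E_jm_j^2=1$. Let $G(i)$ be a wrong value that maximizes $(Dx)_{ib}$, and let $Z_i\le Y_i$ be this maximum. Write $\tilde Y=Y-\mathbb E_iY_i$ and $V=\mathbb E_i\tilde Y_i^2$. By the Cauchy–Schwarz inequality,

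$$\mathbb E_i\sum_{b\text{ wrong}}(Dx)_{ib}^2\le\mathbb E_iZ_iY_i\le\mathbb E_iZ_i+\sqrt V.\tag{14}$$

Let $\pi_j=\max_{a\in A_j}\Pr_\tau[a(\tau)=G(\varphi_j(\tau))]$, with $\pi_j=0$ if $A_j$ is empty. By (13), $\mathbb E_j\pi_j\le\eta$. Therefore

$$\mathbb E_iZ_i\le\mathbb E_jm_j\pi_j\le(\mathbb E_j\pi_j^2)^{1/2}\le\sqrt\eta .$$

To bound $V$, let $\tau'$ be an independent copy of $\tau$. The vectors $(\tau_1,\tau_2)$ and $(\tau'_1,\tau'_2)$ are linearly dependent with probability $1/Q$. For all other $\tau$ and $\tau'$, the points $\varphi_j(\tau)$ and $\varphi_j(\tau')$ are independent and uniform. Hence

$$V=\mathbb E_j\big[m_j\,\mathbb E_\tau\tilde Y_{\varphi_j(\tau)}\big]\le\Big(\mathbb E\big[\tilde Y_{\varphi_j(\tau)}\tilde Y_{\varphi_j(\tau')}\big]\Big)^{1/2}\le\sqrt{V/Q},$$

and so $V\le1/Q$.

The right-hand side of (14) is thus at most $\sqrt\eta+Q^{-1/2}=O(dQ^{-\theta/4})$. On the other hand, $|A_j|\le Q^{(2d^2+1)^3}$, so $H=O(d^6\log Q)$. Choose $Q$ to be a prime between $d^{c_0}$ and $2d^{c_0}$. If the integer constant $c_0=c_0(\varepsilon)$ is large enough, then $H(\sqrt\eta+Q^{-1/2})\le\varepsilon$. This proves (i) and (ii).

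Finally, the sets and the matrix $D$ can be computed by enumeration in time $Q^{O(d^6)}$. This is quasi-polynomial in $\nu$. □

## 6. Concluding Remarks

For a GLCP with $N=0$ and $M\in P_*(\kappa)$, where $\kappa>0$ is a fixed rational, the best constant factor within which the least gap can be approximated in polynomial time is $(1+4\kappa)^2$, provided that $\mathrm{NP}\not\subseteq\mathrm{RQP}$. For the pure LCP the handicap appears in upper bounds on running times. In the presence of side constraints it determines the accuracy that can be achieved.

Under the weaker assumption $\mathrm P\ne\mathrm{NP}$ we have excluded only the factors below $1+4\kappa$. The quasi-polynomial size in Theorem 4 comes entirely from Lemma 1. A polynomial construction for that lemma would give the threshold $(1+4\kappa)^2$ for polynomial algorithms under the assumption $\mathrm{NP}\ne\mathrm{RP}$. We leave this open.
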